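# Pooling unrelated contexts reduces discounted regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for repeated decisions with finitely many contexts usually run a separate learner in each context. This looks harmless when an adversary chooses the contexts and the costs, since one context then says nothing about another. We show that it is suboptimal.

For two actions and any number $M$ of contexts, the minimax discounted regret is $\gamma_M\sqrt{MV}$ up to an additive $2M$, where $V\geqslant4M$ is the effective window length. The constant $\gamma_M$ is the root of an explicit integral and decreases strictly from $1.307$ to $1$. Rules that separate the contexts cannot improve on $1.307$. The constant is attained by a rule with no tuning parameter, which also handles classifier-based measurements. For any number of actions, we show that the minimax constant converges, as $M$ grows, to the optimal smoothing constant of the maximum function, and that separate learners stay strictly above this limit.

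**Keywords:** discounted regret, contextual information, minimax regret, anytime regret, Stein's phenomenon

## 1. Introduction

We study the repeated decision problem of Anderson and Hespanha (2025). An agent sees a context, selects an action, and then observes the cost of every action. Because the environment is non-stationary, the agent is compared at every time with the best policy over an exponentially weighted window of the past.

For finitely many contexts, their Boltzmann learning rule keeps one vector of energies per context and consults only the vector of the current context. The benchmark separates in the same way, since the best policy picks the best action in each context. No relation between contexts is assumed. We ask: *can an agent lower its worst-case regret by looking at what happened in the other contexts?*

It can, even with two contexts and two actions. An adversary can attack separate learners by playing the same worst-case sequence against all of them, and a rule that sees every context can defend against this.

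Our contributions are as follows.

1.) For two actions we find the exact minimax constant $\gamma_M$ for every number $M$ of contexts, and a rule that attains it. The same constant is optimal for undiscounted regret with an unknown horizon. To our knowledge, both problems had been solved only for $M=1$. We also find the exact constant for a known horizon.

2.) We prove that rules that separate the contexts cannot beat the one-context constant. With two actions, pooling lowers the optimal regret by 7% for two contexts, 15% for eight, and 23% in the limit.

3.) For every number of actions we identify the limit of the minimax constant as $M\to\infty$, and prove that it is strictly below the one-context constant.

Section 2 reviews earlier work and Section 3 formulates the problem. Sections 4 and 5 treat two actions and general action sets, and Section 6 evaluates the constants. Proofs are in the appendices.

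## 2. Related Work

Without contexts, Cover (1965) solved the two-action problem with a known horizon. For *discounted regret*, Andoni and Panigrahy (2013) derived the optimal two-action potential from a Hermite equation. For *anytime regret*, Harvey et al. (2020) proved that the optimal constant is $\gamma_1\approx1.307$, which also appears in a martingale inequality of Davis (1976). From these two regret papers we borrow the use of a finite difference of a potential whose slope is capped. From Harvey et al. we also borrow the adversary that stops a random walk at a square-root boundary.

Our potential is a mixture of exponential supermartingales, as in Robbins and Siegmund (1970). It is also an average of one-context potentials over all policies, and Harvey et al. (2022) use related sums over experts. Discounting enters through homogeneity, as in the rescaling argument of Zhang et al. (2024).

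With *side information*, the classical approach is one predictor per context (Feder et al., 1992). In our normalization, applying it to the rule of Harvey et al. (2020) gives the anytime constant $1.307$ for every $M$. One can instead treat the $2^M$ policies as experts. The recent anytime bound of Cai et al., as reported by Calder and Drenska (2026), then gives $\sqrt{2\log2}+o(1)\approx1.177$ as $M\to\infty$. Our constant is below both values from $M=4$ on, and is optimal for every $M$.

*Multitask learning* gains from pooling when the tasks are related (Abernethy et al., 2007; Cesa-Bianchi et al., 2022). We assume no relation, so our result is closer in spirit to those of Robbins (1951) and Stein (1956). Here, however, pooling lowers the worst-case value itself.

Srebro et al. (2011) showed that a suitable regularizer is nearly optimal in general online linear problems. Section 5 obtains an exact relation of this kind in the limit of many contexts. The limit is the *smoothing constant* studied by Samakhoana and Grimmer (2025). Our proof uses a value function in the manner of Burkholder's method (Foster et al., 2018), and a transform similar to that of Ivanisvili et al. (2018).

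## 3. Problem Formulation

There are $N\geqslant2$ actions and $M$ classes. We write $\Pi_n$ for the probability simplex in $\mathbb R^n$. At time $t_k$ the agent receives a measurement $y_k\in\Pi_M$. In the *finite* setting $y_k$ is a basis vector $e_c$, and in the *classifier-based* setting it is arbitrary.

A *rule* maps the measurements so far and the past costs to a distribution $\pi_k\in\Pi_N$, from which the action is drawn. The cost vector $J_k\in[-1,1]^N$ is then revealed. For costs in $[J_{\min},J_{\max}]$, all regrets are multiplied by $(J_{\max}-J_{\min})/2$.

A *policy* assigns a distribution $z_c\in\Pi_N$ to each class and plays $\sum_cy_{k,c}z_c$. For a forgetting factor $\lambda\geqslant0$, the regret against the best policy is

$$
R_k:=\sum_{\ell\leqslant k}e^{-\lambda(t_k-t_\ell)}\langle\pi_\ell,J_\ell\rangle-\sum_{c=1}^M\min_a\sum_{\ell\leqslant k}e^{-\lambda(t_k-t_\ell)}y_{\ell,c}J_\ell(a).
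$$

We also set $V_k:=\sum_{\ell\leqslant k}e^{-2\lambda(t_k-t_\ell)}$.

**Definition 1 (Minimax discounted regret)** *Let $t_k=k$ and $\lambda>0$, and put $q:=e^{-\lambda}$ and $V:=1/(1-q^2)$. Define*

$$
\mathcal R_{M,N}(\lambda):=\inf_{\text{rules}}\ \sup_{k,\,(y_\ell,J_\ell)_{\ell\leqslant k}}R_k .
$$

*We write $\underline C_{M,N}$ and $\overline C_{M,N}$ for the lower and upper limits of $\mathcal R_{M,N}(\lambda)/\sqrt{MV}$ as $\lambda\downarrow0$.*

Our upper bounds on these quantities allow classifier-based measurements, and our lower bounds use only finite ones. They therefore hold in both settings.

**Definition 2 (Separable rules)** *In the finite setting, a rule is* separable *if $\pi_k$ depends only on $k$, on $y_k$, and on the pairs $(\ell,J_\ell)$ with $\ell<k$ and $y_\ell=y_k$. Restricting the infimum to these rules defines $\mathcal R^{\rm sep}_{M,N}(\lambda)$.*

Boltzmann learning with finite measurements is separable. So is any rule that runs a different algorithm in each context, even with access to a common clock.

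## 4. Pooled Boltzmann Learning

Let $N=2$. Put $g_k:=(J_k(2)-J_k(1))/2$ and $u_k:=\pi_k(1)-\pi_k(2)$, both in $[-1,1]$. With $q_1:=1$ and $q_k:=e^{-\lambda(t_k-t_{k-1})}$, we have

$$
R_k=\|x_k\|_1-p_k,\qquad x_k=q_kx_{k-1}+g_ky_k,\qquad p_k=q_kp_{k-1}+u_kg_k,\qquad V_k=q_k^2V_{k-1}+1,
$$

where all three recursions start at zero. The vector $\tilde x_k:=q_kx_{k-1}$ holds half the difference between the two energies of each class. In context $c$, Boltzmann learning at inverse temperature $\beta$ plays $u_k=\tanh(\beta\tilde x_{k,c})$.

For $x\in\mathbb R^M$ and $v>0$, define

$$
w_\theta(x,v):=e^{-\theta^2v/2}\prod_{c=1}^M\cosh(\theta x_c),\qquad H(x,v):=\int_0^\infty\frac{w_\theta(x,v)-1}{\theta^2}\,d\theta .
$$

The function $b\mapsto H(b\mathbf 1,1)$ increases strictly on $[0,\infty)$, from $-\sqrt{\pi/2}$ to $\infty$. Let $b$ be its root and put $\gamma_M:=b\sqrt M$. Thus $\gamma_M$ is the positive solution of

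$$
\int_0^\infty\frac{e^{-\theta^2/2}\cosh^M\!\big(\gamma_M\theta/\sqrt M\big)-1}{\theta^2}\,d\theta=0. \tag{1}
$$

Let $\mu:=\partial_{x_1}H(b\mathbf 1,1)>0$ and

$$
U(x,v):=\inf_{z\in\mathbb R^M}\big\{H(z,v)/\mu+\|x-z\|_1\big\}.
$$

The *pooled rule* plays

$$
u_k=\langle\zeta_k,y_k\rangle,\qquad\zeta_{k,c}:=\tfrac12\big[U(\tilde x_k+e_c,V_k)-U(\tilde x_k-e_c,V_k)\big]. \tag{2}
$$

To interpret it, note that

$$
\partial_{x_c}H(x,v)=\int_0^\infty\tanh(\theta x_c)\,w_\theta(x,v)\,\frac{d\theta}{\theta}.
$$

This mixes the Boltzmann decisions for context $c$ over all temperatures, with weights that depend on every context. The contexts share only the choice of temperature.

The rule stores $M+1$ numbers. By the first-order optimality conditions, the minimizer defining $U$ is the vector $x^{[r]}$ obtained by clipping each $x_c$ to $[-r,r]$, where $r$ solves $\int_0^\infty\tanh(\theta r)w_\theta(x^{[r]},v)\,d\theta/\theta=\mu$. The left side increases continuously from $0$ to $\infty$, so $r$ can be found by bisection.

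### 4.1. Main Result: Two Actions

**Theorem 1 (Exact constant)** *Let $N=2$ and $M\geqslant1$.*

*(a) For every $\lambda\geqslant0$ and all decision times, measurements and costs, the pooled rule satisfies*

$$
R_k\leqslant\gamma_M\sqrt{MV_k},\qquad\forall k\geqslant1.
$$

*(b) If $\lambda>0$ and $V\geqslant4M$, then*

$$
\gamma_M\sqrt{MV}-2M\leqslant\mathcal R_{M,2}(\lambda)\leqslant\gamma_M\sqrt{MV}.
$$

*(c) If $\lambda=0$ and $\gamma<\gamma_M$, no rule guarantees $R_k\leqslant\gamma\sqrt{Mk}$ for all $k$.* (Proof in Appendix B.)

In the terminology of Anderson and Hespanha, (a) gives $\alpha_1=1$ and $\alpha_0=\gamma_M\sqrt{MV_k}/W_k$ with probability one, where $W_k$ is the sum of the weights.

**Proposition 1 (Dependence on $M$)** *We have $\sqrt2\geqslant\gamma_1>\gamma_2>\dots>1$. Moreover,*

$$
\gamma_M=1+\frac{\kappa+o(1)}{\sqrt M},
$$

*where $\kappa\approx0.312$ solves $\int_0^\infty(e^{\kappa t^2-t^4/12}-1)\,t^{-2}dt=0$.* (Proof in Appendix A.)

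### 4.2. The Cost of Separating Contexts

**Theorem 2 (Separable rules)** *For all $M$ and $N$,*

$$
\liminf_{\lambda\downarrow0}\frac{\mathcal R^{\rm sep}_{M,N}(\lambda)}{\sqrt{MV}}\geqslant\underline C_{1,N}.
$$

*For $N=2$, the ratio converges to $\gamma_1$.* (Proof in Appendix C.)

With two actions, the best separable rule therefore exceeds the minimax regret by the asymptotic factor $\gamma_1/\gamma_M$. This factor is larger than one for every $M\geqslant2$.

### 4.3. Known Horizon

For comparison, we solve the problem in which regret is evaluated at a single known time.

**Theorem 3 (Known horizon)** *Let $N=2$ and $\lambda=0$, and allow the rule to depend on $K$. For fixed $M$ and $K\to\infty$, the minimax value of $R_K$ is asymptotic to*

$$
\sqrt{2K}\;\frac{\Gamma((M+1)/2)}{\Gamma(M/2)}.
$$

(Proof in Appendix D.)

This is $\sqrt K$ times the mean length of a standard Gaussian vector in $\mathbb R^M$. Divided by $\sqrt{MK}$, it tends to $1$ as $M\to\infty$, just as $\gamma_M$ does. With many contexts, the pooled rule thus pays asymptotically nothing for being evaluated at all times.

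## 5. General Action Sets

Let $\mathcal S_N$ be the set of differentiable convex functions $f:\mathbb R^N\to\mathbb R$ such that, for all $z$ and $g$,

$$
f(z)\geqslant\max_az_a,\qquad\nabla f(z)\in\Pi_N,\qquad f(z+g)\leqslant f(z)+\langle\nabla f(z),g\rangle+\tfrac12\|g\|_\infty^2. \tag{3}
$$

For such functions, $f(0)$ is the largest gap between $f$ and the maximum. Define

$$
\sigma_N:=\inf_{f\in\mathcal S_N}\sqrt{2f(0)}.
$$

In this normalization, Theorem 1.2 of Samakhoana and Grimmer (2025) states that $\sigma_2=1$, $\sigma_3=4/3$ and $\sigma_N<\sqrt{2\log N}$. Our proofs do not use these values.

**Theorem 4 (Many contexts)** *For every $N\geqslant2$,*

$$
\underline C_{M,N}>\sigma_N\quad(M\geqslant1),\qquad\overline C_{M,N}\leqslant\frac{e^{1/M}}{1-e^{-M}}\,\sigma_N+\sqrt{\frac{8\log M}{M}}\quad(M\geqslant2).
$$

*In particular, both constants converge to $\sigma_N$ as $M\to\infty$.* (Proof in Appendix E.)

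Combining Theorem 2, the strict inequality at $M=1$, and the upper bound gives the following.

**Corollary 1 (Pooling helps for every action set)** *For every $N\geqslant2$ there is $\varepsilon_N>0$ such that, for all sufficiently large $M$,*

$$
\limsup_{\lambda\downarrow0}\frac{\mathcal R_{M,N}(\lambda)}{\mathcal R^{\rm sep}_{M,N}(\lambda)}\leqslant1-\varepsilon_N .
$$

## 6. Numerical Values

Let $S_M$ be a sum of $M$ independent fair signs. Expanding (1) in powers of $\gamma_M$ gives

$$
\sum_{n\geqslant1}\frac{\gamma_M^{2n}\,\mathrm E[(S_M^2/M)^n]}{(2n-1)\,2^n\,n!}=1.
$$

Table 1 uses truncations of this series.

**Table 1:** Optimal constants for two actions.

| $M$ | 1 | 2 | 3 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|---|
| Discounted, separable rules | 1.307 | 1.307 | 1.307 | 1.307 | 1.307 | 1.307 |
| Discounted or anytime, all rules | 1.307 | 1.219 | 1.179 | 1.155 | 1.110 | 1 |
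| Known horizon, all rules | 0.798 | 0.886 | 0.921 | 0.940 | 0.969 | 1 |

The malware example of Anderson and Hespanha has two actions and eight classes, so Theorem 1 applies to it with constant $1.110$. Their rock-paper-scissors example has three actions, for which the many-context limit is $4/3$.

**Remark.** We do not compare with the classifier-based bound in Theorem 2 of Anderson and Hespanha, because it fails as printed. That rule selects $a$ with probability proportional to $\sum_cy_ce^{-\beta E_{a,c}}$, where $E_{a,c}=\sum_\ell y_{\ell,c}J_\ell(a)$ when $\lambda=0$. Take three phases of $n$ rounds each, with $(y,J)$ equal to $(e_2,(1,1))$, then $(e_1,(0,1))$, then $((\frac12,\frac12),(1,0))$. In the last phase $E_{1,1}\leqslant n/2$ and $E_{2,1}=E_{2,2}=n$, so the rule pays at least $2n-o(1)$ in total. The policy that maps class $c$ to action $c$ pays $3n/2$. For $\beta=0.1$, the stated bound is at most $1.58n+O(1)$.

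## 7. Conclusion

Learning separately in each context is not minimax optimal for discounted regret, even when the contexts are unrelated. For two actions we determined the gain from pooling for every number of contexts. For larger action sets we determined the many-context limit and proved a strict gain for large $M$. We have not computed the constant at finite $M$ in that case.

## Appendix A. The Potential

We have

$$
w_\theta(x,v)=2^{-M}\sum_{\chi\in\{\pm1\}^M}e^{\theta\langle\chi,x\rangle-\theta^2v/2}. \tag{4}
$$

Hence $H$ is smooth and convex in $x$. It is even in each $x_c$ and increasing in $|x_c|$. A change of variable gives $H(sx,s^2v)=sH(x,v)$ for $s>0$. We also use

$$
\theta^2/2-\theta^4/12\leqslant\log\cosh\theta\leqslant\theta^2/2, \tag{5}
$$

which follows by integrating $\theta-\theta^3/3\leqslant\tanh\theta\leqslant\theta$ for $\theta\geqslant0$.

**Proof of Proposition 1.** Inserting $\cosh^M(\gamma\theta/\sqrt M)\geqslant1+\gamma^2\theta^2/2$ in (1) gives $0\geqslant\sqrt{\pi/2}\,(\gamma_M^2/2-1)$. So $\gamma_M\leqslant\sqrt2$.

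The function

$$
\psi(u):=\frac{\log\cosh u}{u^2}=\int_0^1t\,\frac{\tanh(tu)}{tu}\,dt
$$

decreases strictly on $(0,\infty)$ from $1/2$. Thus $\cosh^M(\gamma\theta/\sqrt M)=\exp\big(\gamma^2\theta^2\psi(\gamma\theta/\sqrt M)\big)$ increases strictly with $M$ and stays below $e^{\gamma^2\theta^2/2}$. This gives $\gamma_M>\gamma_{M+1}>1$.

For the expansion, put $a=\sqrt M(1-\gamma^{-2})/2$ and $\theta=M^{1/4}t/\gamma$. Equation (1) becomes

$$
\int_0^\infty\big(e^{at^2-r_M(t)}-1\big)\frac{dt}{t^2}=0,\qquad r_M(t):=\sqrt M\,t^2\big(\tfrac12-\psi(tM^{-1/4})\big).
$$

Here $r_M(t)\to t^4/12$, and $c_0\min(t^4,\sqrt Mt^2)\leqslant r_M(t)\leqslant t^4/12$ for an absolute constant $c_0>0$. Dominated convergence therefore applies for each fixed $a$. The integrals and their limit are strictly increasing in $a$, so the roots converge to $\kappa$. ∎

**Lemma 1** *Let $\Delta_h:=\frac12[H(x+e_c,v+h)+H(x-e_c,v+h)]-H(x,v)$.*

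*(i) $\Delta_1\leqslant0$.*

*(ii) If $0<\varepsilon<1$, $\|x\|_\infty\leqslant b\sqrt v$ and $2\varepsilon v\geqslant M$, then $\Delta_{1-\varepsilon}\geqslant0$.*

**Proof.** The addition formula for $\cosh$ gives

$$
\Delta_h=\int_0^\infty w_\theta(x,v)\big(e^{-h\theta^2/2}\cosh\theta-1\big)\frac{d\theta}{\theta^2}.
$$

Part (i) follows from (5). For (ii), (5) and $e^t-1\geqslant t$ give

$$
\Delta_{1-\varepsilon}\geqslant\int_0^\infty w_\theta(x,v)\Big(\frac\varepsilon2-\frac{\theta^2}{12}\Big)d\theta .
$$

As a function of $\theta\in\mathbb R$, $w_\theta$ is even. By (4), it is proportional to a mixture of Gaussian densities with variance $1/v$ and means of size at most $\|x\|_1/v$. The second moment of this mixture is at most $(1+M\gamma_M^2)/v\leqslant3M/v\leqslant6\varepsilon$. The last integral is therefore nonnegative. ∎

## Appendix B. Proof of Theorem 1

**Upper bound.** By homogeneity and symmetry, $H(\cdot,v)$ vanishes at $b\sqrt v\,\mathbf 1$ and has gradient $\mu\mathbf 1$ there. Convexity and evenness give $H(z,v)/\mu\geqslant\|z\|_1-Mb\sqrt v$. Hence

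$$
U(x,v)\geqslant\|x\|_1-\gamma_M\sqrt{Mv}. \tag{6}
$$

The function $U(\cdot,v)$ is thus finite. It is convex and 1-Lipschitz for $\|\cdot\|_1$, so $|\zeta_{k,c}|\leqslant1$ and (2) defines a valid rule. Also, $U$ has the same homogeneity as $H$.

Using the competitors $z\pm e_c$ in the infimum and applying Lemma 1(i), we get

$$
\tfrac12\big[U(x+e_c,v+1)+U(x-e_c,v+1)\big]\leqslant U(x,v). \tag{7}
$$

With $U(0,0):=0$, this also holds at $(x,v)=(0,0)$, since $H(\pm e_c,1)\leqslant0$ by (5).

Consider the convex function $d\mapsto U(\tilde x_k+d,V_k)-\langle\zeta_k,d\rangle$. At both $d=e_c$ and $d=-e_c$, it equals the left side of (7) at $(\tilde x_k,V_k-1)$. On the whole unit ball of $\|\cdot\|_1$, it is therefore at most

$$
U(\tilde x_k,V_k-1)=q_kU(x_{k-1},V_{k-1}).
$$

Taking $d=g_ky_k$ gives

$$
U(x_k,V_k)-p_k\leqslant q_k\big[U(x_{k-1},V_{k-1})-p_{k-1}\big].
$$

By induction $U(x_k,V_k)\leqslant p_k$, and (6) proves (a). The upper bound in (b) follows because $V_k\leqslant V$.

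**Lower bounds.** Fix a rule and let $q=e^{-\lambda}\leqslant1$. Take $\varepsilon\in(0,1)$, $b'\in(0,b)$ and a nondecreasing sequence $v_k$ such that

$$
v_k=q^2v_{k-1}+1-\varepsilon,\qquad2\varepsilon q^2v_0\geqslant M,\qquad b'\sqrt{v_0}>1. \tag{8}
$$

In round $k$, the adversary presents the context $c$ with the smallest $|x_{k-1,c}|$ and draws $g_k$ as an independent fair sign. Let $\tau\geqslant1$ be the first $k$ with $\min_c|x_{k,c}|\geqslant b'\sqrt{v_k}-1$. By induction, $\|x_k\|_\infty\leqslant b'\sqrt{v_k}$ for all $k\leqslant\tau$.

Apply Lemma 1(ii) at $(qx_{k-1},q^2v_{k-1})$ and use homogeneity. This shows that $-q^{-k}H(x_k,v_k)$, stopped at $\tau$, is a supermartingale. For $k\leqslant\tau$ it is at least $|H(b'\mathbf 1,1)|\,q^{-k}\sqrt{v_k}$, and

$$
q^{-2k}v_k=v_0+(1-\varepsilon)\sum_{\ell\leqslant k}q^{-2\ell}.
$$

Monotone convergence now gives $\mathrm E\big(\sum_{\ell\leqslant\tau}q^{-2\ell}\big)^{1/2}<\infty$. In particular, $\tau$ is almost surely finite.

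The process $q^{-k}p_k=\sum_{\ell\leqslant k}q^{-\ell}u_\ell g_\ell$ is a martingale. The inequality of Davis (1970) states that $\mathrm E\sup_k|X_k|\leqslant C\,\mathrm E\big(\sum_k(X_k-X_{k-1})^2\big)^{1/2}$ for every martingale started at zero, with an absolute constant $C$. Our stopped martingale thus has an integrable supremum, and so $\mathrm E[q^{-\tau}p_\tau]=0$. Some realization therefore has $p_\tau\leqslant0$, and on it

$$
R_\tau\geqslant M\big(b'\sqrt{v_\tau}-1\big).
$$

For (b), take $\varepsilon=M/V$ and $v_k\equiv V-M$. Then $2\varepsilon q^2v_0=2M(1-1/V)(1-M/V)\geqslant9M/8$ and $b\sqrt{v_0}>\sqrt3$. So (8) holds for $b'$ near $b$. Letting $b'\uparrow b$,

$$
\mathcal R_{M,2}(\lambda)\geqslant\gamma_M\sqrt{M(V-M)}-M\geqslant\gamma_M\sqrt{MV}-\gamma_MM\sqrt{M/V}-M\geqslant\gamma_M\sqrt{MV}-2M.
$$

For (c), take $v_k=v_0+(1-\varepsilon)k$ with $v_0$ large. Then $R_\tau\geqslant M(b'-v_0^{-1/2})\sqrt{(1-\varepsilon)\tau}$. Let $v_0\to\infty$, then $\varepsilon\downarrow0$ and $b'\uparrow b$. ∎

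## Appendix C. Proof of Theorem 2

Fix a separable rule and any cost sequence $\bar J_1,\bar J_2,\dots$. In round $(j-1)M+c$, present context $c$ with cost $\bar J_j$. By separability, the distribution $\pi_{j,c}$ played in this round depends only on $\bar J_1,\dots,\bar J_{j-1}$. Hence

$$
\bar\pi_j:=\frac1Q\sum_{c=1}^Mq^{M-c}\pi_{j,c},\qquad Q:=\sum_{c=1}^Mq^{M-c},
$$

is a valid one-context rule. Let $\bar R_n$ be its regret with forgetting factor $M\lambda$. By linearity, $R_{nM}=Q\bar R_n$, so

$$
\mathcal R^{\rm sep}_{M,N}(\lambda)\geqslant Q\,\mathcal R_{1,N}(M\lambda).
$$

As $\lambda\downarrow0$, we have $Q\to M$ and $1/(1-q^{2M})\sim V/M$. This proves the first claim.

For $N=2$, Theorem 1 gives $\underline C_{1,2}=\gamma_1$. Conversely, run the one-context rule of Theorem 1(a) on the visits to each context. Let $V_{k,c}$ be the contribution of context $c$ to $V_k$. Then $R_k\leqslant\gamma_1\sum_c\sqrt{V_{k,c}}\leqslant\gamma_1\sqrt{MV}$. ∎

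## Appendix D. Proof of Theorem 3

Define $P_cF(x):=\frac12[F(x+e_c)+F(x-e_c)]$, $F_0:=\|\cdot\|_1$ and $F_{n+1}:=\max_cP_cF_n$. Each $F_n$ is convex, 1-Lipschitz for $\|\cdot\|_1$, and invariant under signed permutations.

Replacing $U(\cdot,V_k)$ by $F_{K-k}$ in (2) guarantees $R_K\leqslant F_K(0)$, by the argument in Appendix B. Fair signs and maximizing contexts give $\mathrm ER_K=F_K(0)$ against every rule. The minimax value is thus $F_K(0)$.

We claim that for $x\in\mathbb Z^M$, every index $i$ minimizing $|x_i|$ maximizes $P_iF_n(x)$. For $n=0$ this holds because $P_cF_0(x)-F_0(x)=I_{x_c=0}$. Let $n\geqslant1$ and consider another index $j$. If $|x_j|=|x_i|$, use symmetry. Otherwise $i$ is still a minimizer at $x\pm e_j$, and induction gives

$$
P_jF_n(x)=P_jP_iF_{n-1}(x)=P_iP_jF_{n-1}(x)\leqslant P_iF_n(x).
$$

Break ties by the smallest index. The optimal walk then takes coordinates $1,\dots,M$ in turn from absolute value $n$ to $n+1$, for $n=0,1,\dots$. Moreover, $F_K(0)=\sum_{k<K}a_k$, where $a_k$ is the probability that the coordinate about to move is zero at time $k$.

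Put $z=1/\cosh\theta$ and $h_n=\cosh(n\theta)$. For a simple random walk $X_k$, the process $z^k\cosh(\theta X_k)$ is a martingale. So a passage from absolute value $n$ to $n+1$ has duration $T$ with $\mathrm Ez^T=h_n/h_{n+1}$.

Starting from $i$, the expected $z$-discounted number of visits to zero before reaching $\pm(n+1)$ is

$$
G(i)=\frac{\sinh((n+1-|i|)\theta)}{h_{n+1}\tanh\theta}.
$$

Indeed, this function solves $G(i)=I_{i=0}+\frac z2[G(i-1)+G(i+1)]$ with zero boundary values. In particular, $G(n)=\cosh\theta/h_{n+1}$. The passages are independent, so as $\theta\downarrow0$,

$$
\sum_ka_kz^k=\cosh\theta\sum_{n\geqslant0}\sum_{j=1}^Mh_n^{-(M+1-j)}h_{n+1}^{-j}\sim\frac M\theta\int_0^\infty\frac{dt}{\cosh^{M+1}t}=\frac{\sqrt\pi}{\theta}\,\frac{\Gamma((M+1)/2)}{\Gamma(M/2)}.
$$

The Hardy–Littlewood Tauberian theorem states that if $a_k\geqslant0$ and $\sum_ka_kz^k\sim A(1-z)^{-1/2}$ as $z\uparrow1$, then $\sum_{k<K}a_k\sim2A\sqrt{K/\pi}$. Since $\theta\sim\sqrt{2(1-z)}$, the result follows. ∎

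## Appendix E. Proof of Theorem 4

We work with the gains $G_k:=-J_k$.

### E.1. Upper Bound

Fix $f\in\mathcal S_N$. Differentiability at the origin forces $f(0)>0$. Put

$$
\eta:=\sqrt{\frac{V}{2Mf(0)}},\qquad B:=\sqrt{2f(0)MV},\qquad n:=M^2,\qquad D:=\Big\lfloor\frac1{M\lambda}\Big\rfloor,
$$

with $\lambda$ small enough that $D\geqslant1$.

We build $n$ auxiliary rules. Rule $i$ divides time into epochs that end at the rounds congruent to $iD$ modulo $nD$. In an epoch ending at $T$, it keeps $z_c:=\sum_\ell q^{T-\ell}y_{\ell,c}G_\ell$, summed over the past rounds of that epoch. It plays $\sum_cy_{k,c}\nabla f(z_c/\eta)$.

By (3), round $k$ increases $\sum_c\eta f(z_c/\eta)$ by at most $q^{T-k}$ times the rule's gain, plus $q^{2(T-k)}/(2\eta)$. With weights $q^{T-\ell}$, the regret over any initial part of the epoch is therefore at most $M\eta f(0)+V/(2\eta)=B$.

Regret is subadditive over epochs, so this rule has $R_k\leqslant q^{k-T}B/(1-q^{nD})$. For each $k$, one of the rules has $0\leqslant T-k<D$. Its regret is at most $e^{1/M}B/(1-q^{nD})$.

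We combine the $n$ rules by Boltzmann learning. Let $X_k\in\mathbb R^n$ be their discounted gains and let $\Psi(X):=\beta^{-1}\log\big(\frac1n\sum_ie^{\beta X_i}\big)$. Mix the rules with weights $\nabla\Psi(qX_{k-1})$. Convexity and $\Psi(0)=0$ give $\Psi(qX)\leqslant q\Psi(X)$. Hoeffding's lemma then gives

$$
\Psi(X_k)\leqslant q\Psi(X_{k-1})+\langle\pi_k,G_k\rangle+\beta/2 .
$$

The mixture thus trails the best auxiliary rule by at most

$$
\frac{\log n}{\beta}+\frac{\beta}{2(1-q)}\leqslant\frac{\log n}{\beta}+\beta V.
$$

For the best $\beta$, the right side is $\sqrt{8V\log M}$. Add the two bounds and divide by $\sqrt{MV}$. Since $q^{nD}\to e^{-M}$ as $\lambda\downarrow0$, taking the infimum over $f$ completes the proof.

### E.2. Lower Bound

Put $L:=\sqrt M\,\underline C_{M,N}$, which we may assume finite, and $\rho:=\mathcal R_{M,N}(\lambda)+1$. We work along a sequence $\lambda\downarrow0$ with $\rho/\sqrt V\to L$.

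*Step 1: a value function.* For $x\in(\mathbb R^N)^M$, let $m(x):=\sum_c\max_ax_{c,a}$. Let $\mathcal D$ be the set of vectors with one block in $[-1,1]^N$ and all other blocks zero. With finite measurements,

$$
R_k=m(x_k)-p_k,\qquad x_k=qx_{k-1}+d_k,\qquad p_k=qp_{k-1}+\langle\pi_k,G_k\rangle,
$$

where $d_k\in\mathcal D$ has $G_k$ in the block of the current context.

Call an initial state $(x_0,p_0)$ *safe* if some rule keeps $m(x_k)-p_k\leqslant\rho$ for all $k\geqslant0$ and all sequences. Define $\Phi(x):=\inf\{p:(x,p)\text{ is safe}\}$.

The state $(0,0)$ is safe. Averaging rules shows that the safe set is convex. It is also invariant under permutations of the actions. If $(x,p)$ is safe, then so is $(x+x',p+m(x'))$ under the same rule, because $m$ is sublinear. Thus $\Phi$ is finite, convex and symmetric in the actions, with

$$
\Phi(0)\leqslant0,\qquad\Phi\geqslant m-\rho,\qquad\Phi(x+x')\leqslant\Phi(x)+m(x'). \tag{9}
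$$

From a safe state $(x,p)$, the gains $\pm G$ in one context lead to the safe states $(qx\pm d,\,qp\pm\langle\pi,G\rangle)$. Hence

$$
\Phi(qx+d)+\Phi(qx-d)\leqslant2q\Phi(x),\qquad\forall d\in\mathcal D. \tag{10}
$$

*Step 2: slack at the origin.* Let $d^*\in\mathcal D$ have first block $(1,-1,0,\dots,0)$. The function $t\mapsto\Phi(td^*)$ is even and convex. Together with (9), this gives $\Phi(td^*)\geqslant\Phi(0)+(|t|-\rho)_+$.

Let $\xi_0=0$ and $\xi_k=q\xi_{k-1}\pm1$ with independent fair signs. By (10), $\mathrm E\Phi(\xi_kd^*)\leqslant0$. Therefore $-\Phi(0)\geqslant\mathrm E(|\xi_k|-\rho)_+$. For $k=\lceil\lambda^{-2}\rceil$, the central limit theorem shows that $\xi_k/\sqrt V$ converges in law to a standard Gaussian $Z$. Hence

$$
\liminf\frac{-\Phi(0)}{\sqrt V}\geqslant\delta:=\mathrm E(|Z|-L)_+>0 .
$$

In particular, we may assume $\Phi(0)<0$.

*Step 3: removing the discount.* Define

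$$
F_\lambda(x):=\frac{\rho^2}{2V}+\inf_{s>0}\Big\{s\Phi(x/s)+\frac{Vs^2}2\Big\}.
$$

The expression in braces is jointly convex in $(x,s)$, so $F_\lambda$ is convex. From (9),

$$
F_\lambda\geqslant m,\qquad F_\lambda(x+x')\leqslant F_\lambda(x)+m(x'),\qquad2F_\lambda(0)=\frac{\rho^2-\Phi(0)^2}{V}.
$$

The expression in braces lies between $m(x)-s\rho+Vs^2/2$ and $m(x)+s\Phi(0)+Vs^2/2$. Its infimum is thus below $m(x)$ and is attained at some $s\in(0,2\rho/V]$. Put $h:=s/q$, so that $0<h\leqslant\bar h:=2\rho/(qV)$, and note that $\bar h\to0$. Using $h$ as the competitor at $x\pm hd$ and applying (10) at $x/s$ gives

$$
F_\lambda(x+hd)+F_\lambda(x-hd)\leqslant2F_\lambda(x)+V(h^2-s^2)=2F_\lambda(x)+h^2,\qquad\forall d\in\mathcal D. \tag{11}
$$

The functions $F_\lambda$ are uniformly Lipschitz and bounded at zero. A subsequence therefore converges locally uniformly to a convex function $F$, which satisfies

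$$
F\geqslant m,\qquad F(x+x')\leqslant F(x)+m(x'),\qquad2F(0)\leqslant L^2-\delta^2. \tag{12}
$$

We claim that $t\mapsto F(x+td)-t^2/2$ is concave for every $x$ and every $d\in\mathcal D$. Fix a compact interval and an affine function $A$. Let $t$ be the largest minimizer of $F_\lambda(x+td)-t^2/2-A(t)$ on the interval. If $t$ were farther than $\bar h$ from both endpoints, (11) at $x+td$ would make $t+h$ a minimizer too, a contradiction. So for the limit $F$, the minimum is attained at an endpoint. This holds for every interval and every $A$, which proves concavity.

*Step 4: one context at a time.* Fix all blocks but one, and let $f$ be $F$ as a function of the remaining block. Along each line with direction in $[-1,1]^N$, $f$ is convex and $f-t^2/2$ is concave. Thus $f$ has all partial derivatives and, being convex, is differentiable. The same concavity gives the last condition in (3).

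By (12), $\langle\nabla f,g\rangle\leqslant\max_ag_a$ for all $g$, so $\nabla f\in\Pi_N$. Also $f-\max$ is bounded below. Hence $f-\inf(f-\max)\in\mathcal S_N$, which gives

$$
f(0)-\inf(f-\max)\geqslant\sigma_N^2/2 .
$$

Whatever the other blocks are, moving one block away from zero can therefore lower $F-m$ by at least $\sigma_N^2/2-\varepsilon$, for any $\varepsilon>0$. Start at the origin and do this to each block in turn. Since $F-m\geqslant0$, we obtain $F(0)\geqslant M\sigma_N^2/2$. With (12),

$$
M\,\underline C_{M,N}^2=L^2\geqslant M\sigma_N^2+\delta^2>M\sigma_N^2 .\qquad∎
$$
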